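# Optimal Non-Symmetric Control of Single-Integrator Formations: Convex Sensing Graphs and the Best Constant Asymmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the structured $\mathcal H_2$ problem for stochastically forced single-integrators under static feedback of relative positions. For identical vehicles with symmetric gains, this problem is known to be convex and, on a path with one leader, explicitly solvable. We ask which non-symmetric designs share these properties. For independent gains on an arbitrary sensing graph, with uncorrelated disturbances and positive diagonal weights, we prove that the problem is convex in the gains if and only if the graph is a directed tree along which disturbance intensities do not decrease away from the leader. In particular, the look-ahead design for identical vehicles is strictly convex. We then examine one-dimensional formations of identical vehicles behind one leader, in which the backward gain on every link is a common multiple $\rho$ of the forward gain. This problem is not always convex, but an exact expression for the Gramian determines its global optimum asymptotically. For each fixed $\rho\in[0,1)$, the optimal cost per vehicle grows as the fourth root of the formation size, with an explicit constant and an explicit limiting gain profile. The best nonnegative ratio tends to $2-\sqrt3$.

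## I. Introduction

### A. Background

Vehicles that measure only the distances to their neighbors have difficulty moving as a rigid lattice. Bamieh, Jovanović, Mitra, and Patterson [2] quantified this loss of *coherence* for spatially invariant symmetric feedback. Unequal forward and backward gains are known to improve the stability margin [3], [4].

Lin, Fardad, and Jovanović [1] optimized nearest neighbor gains directly. For $N$ single-integrators with symmetric gains they proved convexity. For a formation with one leader they also found the minimizer in closed form, and its cost per vehicle is of order $N^{1/2}$. For non-symmetric gains they used a local homotopy method, and their computations suggested the order $N^{1/4}$. They analyzed the look-ahead strategy, in which each vehicle measures only its predecessor, for uniform gains.

Few other convex classes are known for static gains. Symmetric edge weight design is convex on every graph [5]. For positive systems, the $\mathcal H_2$ norm is convex in modifications of the *diagonal* of the dynamic matrix [6], but a relative feedback gain also changes an off-diagonal entry. Quadratic invariance [7] concerns dynamic controllers. The closest result to ours is that of [8], where the worst-case componentwise amplification on a directed tree is shown to occur at zero frequency and to be convex in the edge weights. The $\mathcal H_2$ cost involves all frequencies and includes the control energy. Variances of given directed networks have been evaluated in [9]–[11]. To our knowledge, the convex sensing graphs have not been characterized, and the optimal constant and gain profile have not been found for a non-symmetric class of formations.

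### B. Preview of key results

We first let every measurement have its own gain and determine all convex cases (Theorem 1). They are the directed trees in which no vehicle is less noisy than the one it follows. Identical vehicles thus lie on the boundary of the convex class. In contrast, the bidirectional formation with one leader and gains of arbitrary sign has at least $2^{N-1}$ local minimizers.

We then join the look-ahead and symmetric designs by making the backward gain on each link equal to $\rho$ times the forward gain. The $N$ forward gains remain free. Theorem 3 gives the order of the global optimum uniformly in $\rho\in[0,1]$. For $\rho<1$ it also gives the leading constant and the limiting gains. Table I summarizes these results.

**Table I.** Identical vehicles, one leader, and unit weights.

| Backward-to-forward ratio | Convex in the gains | Optimal coherence as $N\to\infty$ |
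|---|---|---|
| $\rho=0$ (look-ahead) | yes | $\approx0.5759\,N^{1/4}$ |
| $\rho=2-\sqrt3$ (asymptotically best) | not determined | $\approx0.5394\,N^{1/4}$ |
| fixed $\rho\in[0.9,1)$ | no, for large $N$ | $c(\rho)\,N^{1/4}$, see (12) |
| $\rho=1$ (symmetric) [1] | yes | $(\sqrt2/3)\,N^{1/2}$ |

The fourth-root law is proved within this family. We do not claim it for the global optimum over unrestricted bidirectional gains.

Section II states the design problem, and Section III characterizes its convexity. Sections IV and V treat constant asymmetry. Section VI contains concluding remarks, and two longer derivations appear in the Appendix.

## II. Problem formulation

### A. Single-integrator model

Let $p_n$ be the position error of vehicle $n\in\{1,\dots,N\}$. Node $0$ is a fictitious leader with $p_0=0$. The sensing graph is a set $\mathcal E$ of ordered pairs $(n,j)$ with $n\ge1$ and $j\ne n$, and

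$$\dot p_n=u_n+d_n,\qquad u_n=-\sum_{j:\,(n,j)\in\mathcal E}k_{nj}\,(p_n-p_j).$$

The disturbances $d_n$ are uncorrelated white noises of intensities $w_n>0$, and we set $w_0=0$. We assume that every vehicle has a directed path to node $0$.

Write $u=-Kp$. The gains are *stabilizing* if $-K$ is Hurwitz. For nonnegative gains, $-K$ generates a Markov chain that jumps from $n$ to $j$ at rate $k_{nj}$ and is killed at node $0$. Such gains are stabilizing whenever this chain can reach $0$ from every state. In particular, positive gains are stabilizing.

### B. Structured $\mathcal H_2$ problem

The controllability Gramian solves $KL+LK^T=W$, where $W=\operatorname{diag}\{w_n\}$. The position and control variances are $V_n=L_{nn}$ and $U_n=(KLK^T)_{nn}$. Given weights $q_n,r_n>0$, we minimize

$$J=V+U,\qquad V=\sum_n q_nV_n,\qquad U=\sum_n r_nU_n \tag{1}$$

over the stabilizing gains. Two elementary properties will be used repeatedly.

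**(P1) Scaling.** Multiplying all gains by $\alpha>0$ changes $J$ to $V/\alpha+\alpha U$. Letting $\alpha\to0$ and $\alpha\to\infty$ shows that, if $J$ is convex on a convex cone, then so are $V$ and $U$. At a minimizer over a cone, $V=U$.

**(P2) Compactness.** The sublevel sets of $J$ are compact. Indeed,

$$\operatorname{tr}(WL^{-1})=2\operatorname{tr}K\le2\,(\operatorname{tr}KLK^T)^{1/2}(\operatorname{tr}L^{-1})^{1/2}.$$

A bound on $J$ therefore bounds $L$, $L^{-1}$, and $K$. Every limit point satisfies the Lyapunov equation with $L\succ0$ and is thus stabilizing.

## III. Design of independent gains: the convex cases

If each vehicle $n$ measures exactly one node $\mathrm{pa}(n)$, the graph is a *directed tree* rooted at $0$. We then write $f_n=k_{n,\mathrm{pa}(n)}$.

**Theorem 1.** *For any positive $q_n$, $r_n$, and $w_n$, the following are equivalent.*

1. *The set of stabilizing gains is convex, and $J$ is convex on it.*
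2. *$J$ is convex on the set of positive gains.*
3. *The graph is a directed tree, and $w_n\ge w_{\mathrm{pa}(n)}$ for every $n$.*

*In this case $J$ is strictly convex and has a unique minimizer.*

Clearly 1 implies 2. We show next that 3 implies 1, and then that 2 implies 3.

### A. Convexity on directed trees

On a tree, $K$ is triangular after reordering, so the stabilizing set is $\{f>0\}$. Fix a vehicle, and label the vehicles on the path from the leader to it by $1,\dots,n$. Let

$$M_j(\omega)=\prod_{i=j}^n\frac1{1+\omega^2/f_i^2},\qquad M_{n+1}=1,$$

and define

$$\Phi(f_j,\dots,f_n)=\frac1{2\pi}\int_{\mathbb R}\frac{1-M_j}{\omega^2}\,d\omega,\qquad
\Psi(f_j,\dots,f_n)=\frac1{2\pi}\int_{\mathbb R}M_j\,d\omega .$$

For a single argument, $\Phi(f)=1/(2f)$ and $\Psi(f)=f/2$.

The transfer function from $d_j$ to $p_n$ is $(s+f_j)^{-1}\prod_{i>j}f_i/(s+f_i)$. Its squared modulus at $s=\mathrm i\omega$ is $(M_{j+1}-M_j)/\omega^2$. Since $u_n=sp_n-d_n$, the squared modulus from $d_j$ to $u_n$ is $M_{j+1}-M_j$ for $j<n$, and $M_n$ for $j=n$. Summation by parts gives

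$$\begin{aligned}
V_n&=\sum_{j=1}^n(w_j-w_{j-1})\,\Phi(f_j,\dots,f_n),\\
U_n&=w_nf_n-\sum_{j=1}^n(w_j-w_{j-1})\,\Psi(f_j,\dots,f_n).
\end{aligned}\tag{2}$$

**Lemma 1.** *On the positive orthant, $\Phi$ is strictly convex and $\Psi$ is concave.*

*Proof.* Let $X_i$ be independent with density $e^{-|x|}/2$, whose characteristic function is $1/(1+\omega^2)$. The identity

$$\int_{\mathbb R}\frac{1-\cos\omega t}{\omega^2}\,d\omega=\pi|t| \tag{3}$$

gives $\Phi=\frac12\mathbb E\,|\sum_iX_i/f_i|$. The function $x\mapsto\mathbb E\,|\sum_ix_iX_i|$ is convex. By the integral defining $\Phi$, it is strictly increasing in each $x_i>0$. Its composition with the strictly convex functions $x_i=1/f_i$ is therefore strictly convex.

For $\Psi$, substitute $f_i=e^{z_i}$ and $\omega=e^v$:

$$\Psi=\frac1\pi\int_{\mathbb R}\exp\Big(v-\sum_i\log\big(1+e^{2(v-z_i)}\big)\Big)\,dv .$$

The integrand is jointly log-concave in $(v,z)$. Prékopa's theorem [12] states that integrating a log-concave function over some of its variables gives a log-concave function of the others. Hence $\log\Psi$ is concave in $z$.

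Moreover, $\Psi$ is increasing in each gain. If $\Psi(f)=\Psi(f')=1$ and $0<t<1$, the arithmetic-geometric mean inequality yields

$$\Psi\big(tf+(1-t)f'\big)\ge\Psi\big(f^t(f')^{1-t}\big)\ge1,$$

where powers and products are taken entrywise. Since $\Psi$ is homogeneous of degree one, it is superadditive and hence concave. ∎

Under condition 3, the coefficients $w_j-w_{j-1}$ in (2) are nonnegative, so every $V_n$ and $U_n$ is convex. The terms with $j=1$ have positive coefficients and together involve every gain. Thus $J$ is strictly convex, and (P2) provides its minimizer.

*Remark 1.* Convexity appears only after summation over the disturbances. For example, $d_1$ contributes $w_1f_2/(2f_1(f_1+f_2))$ to $V_2$, and this is strictly concave in $f_2$. Note also that $\Psi$ is the density of $\sum_iX_i/f_i$ at zero. Its concavity is closely related to Busemann's theorem on central sections, in the log-concave form due to Ball [13].

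### B. Necessity

Assume condition 2. By (P1), $V$ is convex on positive gains. Choose a spanning tree directed toward $0$, and suppose that $\mathcal E$ contains another edge $(v,c)$. Set all gains other than those on the tree and on this edge to zero. By continuity, $V$ is convex in the remaining positive gains.

We select a vehicle $a$ as follows.

- *Case I: $c$ is a descendant of $v$.* Take $a=v$.
- *Case II: $c$ is not a descendant of $v$.* The tree paths to $0$ from $c$ and from $\mathrm{pa}(v)$ are different, and neither contains $v$. Take a vehicle $a$ that lies on exactly one of them.

Put $f_a=\varepsilon$, and let $\tilde k$ be the vector of the other positive gains. At $\varepsilon=0$ the Markov chain has exactly one closed class of vehicles. It is the cycle through $(v,c)$ in Case I, and $\{a\}$ in Case II. Let $\mu$ be the stationary distribution on this class, and let $h_n$ be the probability of reaching it from $n$.

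At $\varepsilon=0$, the matrix $K$ thus has a simple zero eigenvalue with spectral projection $h\mu^T$, and its other eigenvalues have positive real parts. Since $h_a=1$ and $h_{\mathrm{pa}(a)}=0$, the perturbed eigenvalue is $\varepsilon\mu_a+O(\varepsilon^2)$. From $L=\int_0^\infty e^{-Kt}We^{-K^Tt}dt$ we obtain

$$g(\tilde k):=\lim_{\varepsilon\to0}\varepsilon V=\frac{\mu^TW\mu}{2\mu_a}\sum_nq_nh_n^2 .$$

The function $g$ is convex and homogeneous of degree zero. Hence $g(k+k')\le(1-t)g(k)+tg(k')$ for all positive vectors $k,k'$ and all $0<t<1$. Letting $t\to0$ gives $g(k+k')\le g(k)$. Every positive vector has a multiple of the form $k+k'$, so $g$ is constant.

In Case I, however, $\mu_a\to0$ and $g\to\infty$ as $k_{vc}\to\infty$. In Case II, $\mu$ is fixed, and so is $h$ outside the subtree of $v$. On that subtree, $h$ equals either $f_v/(f_v+k_{vc})$ or $k_{vc}/(f_v+k_{vc})$, so again $g$ is not constant. This contradiction shows that the graph is a tree.

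Now let $f_n\to\infty$ in (2), with the other gains fixed. A term $\Phi$ that contains $f_n$ and at least one other gain differs from its limit by $O(f_n^{-2})$. Hence, for a finite constant $V_\infty$,

$$V=V_\infty+\frac{q_n\,(w_n-w_{\mathrm{pa}(n)})}{2f_n}+O(f_n^{-2}).$$

A convex function on a half-line cannot approach a finite limit from below. Thus $w_n\ge w_{\mathrm{pa}(n)}$, which completes the proof of Theorem 1. ∎

### C. Bidirectional formations

The formation of [1] without a fictitious follower has

$$u_n=-f_n(p_n-p_{n-1})-b_n(p_n-p_{n+1}),\qquad b_N=0. \tag{4}$$

Let $S$ be the upper shift matrix, $C=I-S^T$, and $F=\operatorname{diag}\{f_n\}$. Then $K=(F-\operatorname{diag}\{b_n\}S)\,C$.

**Proposition 1.** *If the gains in (4) are independent real numbers, the stabilizing set has at least $2^{N-1}$ connected components. Each contains a local minimizer of $J$.*

*Proof.* Since $\det K=\prod_nf_n$, the signs of the $f_n$ are constant on each component. Choose any signs with positive product. Set $f_n=\pm\varepsilon$ accordingly, and $b_n=1$ for $n<N$. For small $\varepsilon$, the matrix $K$ has $N-1$ eigenvalues near $1$ and one real eigenvalue near $0$. The latter is positive because $\det K>0$. All $2^{N-1}$ such sign patterns therefore occur. By (P2), $J$ attains a minimum on each component. ∎

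Exponentially many components were first exhibited, for other structured systems, by Feng and Lavaei [14]; see also [15]. The proof also shows that a continuous homotopy through stabilizing gains of the form (4) cannot change the sign of a forward gain. This accounts for the observation in [1] that the computed $f_N$ is positive once the fictitious follower is removed.

## IV. Gains with constant asymmetry

From now on, $w_n=q_n=1$ and $r_n=r$. As in [1], coherence and control energy per vehicle are $\Pi_g=\frac1N\sum_nV_n$ and $\Pi_{\rm ctr}=\frac1N\sum_nU_n$. In (4) we impose

$$b_n=\rho f_{n+1},\qquad \rho\ge0,\qquad f_{N+1}:=0,$$

so that $K=(I-\rho S)FC$. The values $\rho=0$ and $\rho=1$ give the look-ahead and symmetric designs. For $\rho>0$,

$$\operatorname{diag}\{\rho^n\}\,K=C^T\operatorname{diag}\{\rho^nf_n\}\,C. \tag{5}$$

Hence, for every $\rho\ge0$, the stabilizing set is $\{f>0\}$.

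### A. Exact expression for the Gramian

Write $x_n=1/f_n$ and $\nu=(1-\rho)/(1+\rho)$. Let $T_n(s)$ be the $n$th entry of $(sI+K)^{-1}K\mathbf 1$, and let $T_0=1$. This is the transfer function from the position of the leader to $p_n$. Define

$$\Phi_n=\frac1{2\pi}\int_{\mathbb R}\frac{1-|T_n(\mathrm i\omega)|^2}{\omega^2}\,d\omega,\qquad
\Psi_n=\frac1{2\pi}\int_{\mathbb R}|T_n(\mathrm i\omega)|^2\,d\omega .$$

**Theorem 2.** *For all $\rho\ge0$ and $f>0$,*

$$L=L^0-\nu\int_0^\infty e^{-Kt}\,\mathbf 1\mathbf 1^Te^{-K^Tt}\,dt,\qquad L^0=\frac{C^{-1}F^{-1}C^{-T}}{1+\rho}, \tag{6}$$

*and*

$$V_n=\frac1{1+\rho}\sum_{j\le n}\rho^{N+1-j}x_j+\nu\,\Phi_n,\qquad
U_n=\frac{f_n+\rho^2f_{n+1}}{1+\rho}-\nu\,\Psi_n. \tag{7}$$

*Proof.* The gains cancel in the product

$$(1+\rho)KL^0=(I-\rho S)(I-S)^{-1}=I+(1-\rho)(S+S^2+\cdots).$$

Hence $KL^0+L^0K^T=I+\nu\mathbf 1\mathbf 1^T$, which proves (6). Multiplying (6) by $K$ and $K^T$ and applying Parseval's identity gives $U_n$.

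The vector $e^{-Kt}\mathbf 1$ has Laplace transform with entries $(1-T_n)/s$, and

$$|1-T_n|^2=2\operatorname{Re}(1-T_n)-(1-|T_n|^2).$$

By Parseval's identity and (3), the $n$th diagonal entry of the integral in (6) is therefore $(K^{-1}\mathbf 1)_n-\Phi_n$. The formula for $V_n$ follows from

$$(K^{-1}\mathbf 1)_n=\sum_{j\le n}x_j(1+\rho+\dots+\rho^{N-j}),\qquad L^0_{nn}=\frac1{1+\rho}\sum_{j\le n}x_j .\qquad∎$$

*Remark 2.* The matrix $L^0$ is the covariance of positions relative to a leader that performs a Brownian motion of intensity $\nu$, when $\nu\ge0$. The spacing errors are then independent. This is a Gaussian instance of the product form under a skew-symmetry condition [16], [17]. Formula (6) subtracts the effect of that motion.

### B. Attenuation along the formation

For $0\le\rho<1$, put $\ell=1/(1-\rho)$ and $\theta=(1+\rho)\ell^3$. For $\rho\ge1$, put $\ell=\infty$. The next lemma, proved in Appendix A, does not require the gains to vary slowly.

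**Lemma 2.** *Let $0\le\rho<1$, $f>0$, and $s=\mathrm i\omega$.*

*(a) $|T_n|^2\ge e^{-\sigma_n^2\omega^2}$, where $\sigma_n^2=\ell^2\sum_{j\le n}x_j\big(x_j+2\sum_{j<i\le N}\rho^{i-j}x_i\big)$.*

*(b) There are numbers $\theta_m\in(0,\theta]$, depending only on $m$ and $\rho$, such that every block of vehicles $a+1,\dots,a+m$ with mean forward gain $\bar f$ satisfies*

$$|T_a/T_{a+m}|^2\ge1+m\,\theta_m\,\omega^2/\bar f^{\,2}.$$

*Here $\theta_1=1$, and $\theta_m\ge c_0m^3$ for $m\le\ell$, with an absolute constant $c_0>0$. As $m\to\infty$, $\theta_m\to\theta$ uniformly for $\rho$ in compact subsets of $[0,1)$.*

Part (a) and $\int_{\mathbb R}(1-e^{-\omega^2})\,\omega^{-2}d\omega=2\sqrt\pi$ give

$$\Phi_n\le\sigma_n/\sqrt\pi. \tag{8}$$

Applied to disjoint blocks in $\{1,\dots,n\}$, part (b) gives bounds of the form $|T_n|^{-2}\ge\prod_l(1+\beta_l\omega^2)$. If $\Sigma=\sum_l\beta_l$ and $\beta\ge\max_l\beta_l$, then

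$$\Psi_n\le\frac1{2\sqrt\Sigma},\qquad \Phi_n\ge\frac{\sqrt\Sigma}2,\qquad \Phi_n\ge\sqrt{\frac\Sigma\pi}-\frac{\sqrt\beta}\pi. \tag{9}$$

The first two inequalities follow from $|T_n|^{-2}\ge1+\Sigma\omega^2$. For the third, set $v=\omega/\sqrt{1+\beta\omega^2}$ for $\omega>0$. Then $\log(1+\beta_l\omega^2)\ge\beta_lv^2$ and $d\omega/\omega^2\ge dv/v^2$, so

$$\Phi_n\ge\frac1\pi\int_0^{1/\sqrt\beta}\frac{1-e^{-\Sigma v^2}}{v^2}\,dv\ge\sqrt{\frac\Sigma\pi}-\frac{\sqrt\beta}\pi .$$

Let $G=\sum_nf_n$. Blocks of length one, Jensen's inequality, and (7) give

$$\Psi_n\le\tfrac12\min\{f_n,\;G\,n^{-3/2}\},\qquad U_n\ge f_n/2. \tag{10}$$

### C. Convexity between the endpoints

The design of $f$ is convex for $\rho=0$ by Theorem 1, and for $\rho=1$ by [1]. Appendix B shows that convexity does not extend to the whole interval.

**Proposition 2.** *For each $\rho\in[0.9,1)$ and all sufficiently large $N$, the cost $J$ is not convex in $f$.*

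The lower bounds in the next section are therefore proved directly for all gain vectors.

## V. Performance vs. size for constant asymmetry

Let $J_N(\rho)=\min_{f>0}J$, which exists by (P2). For $0\le\rho<1$, define

$$A=\nu\sqrt{\frac\theta\pi}=\frac1{\sqrt{\pi(1-\rho^2)}},\qquad B=\frac{1+\rho^2}{1+\rho},\qquad\lambda=\sqrt{\frac A{rB}} .$$

Define a decreasing profile $\psi$ on $[0,1]$ parametrically by

$$\psi(\xi)=\psi_0(1-t),\qquad\xi=6t^2-8t^3+3t^4,\qquad0\le t\le1, \tag{11}$$

where $\psi_0=(8/3)^{1/4}$. Finally, let

$$c(\rho)=\tfrac35\,\psi_0\sqrt{AB}=\left(\frac{216}{625\pi}\,\frac{(1+\rho^2)^2}{(1+\rho)^3(1-\rho)}\right)^{1/4}. \tag{12}$$

**Theorem 3.** *Fix $r>0$, and consider the formations of Section IV.*

*(a) There are absolute constants $c_1,c_2>0$ such that, for $N\ge16$ and $0\le\rho\le1$,*

$$c_1\le\frac{J_N(\rho)}{\sqrt r\,N^{5/4}\min\{N,\ell\}^{1/4}}\le c_2 .$$

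*The lower bound also holds for $\rho>1$.*

*(b) Let $\rho_N\ge0$ and $\rho_N\to\rho\in[0,1)$. Any gains attaining $J_N(\rho_N)$ satisfy*

$$\Pi_g=r\,\Pi_{\rm ctr}=\frac{J_N(\rho_N)}{2N}=\big(c(\rho)+o(1)\big)\sqrt r\,N^{1/4}$$

*and, for every $\xi\in[0,1]$,*

$$N^{-5/4}\sum_{n\le\xi N}f_n\;\longrightarrow\;\lambda\int_0^\xi\psi .$$

*(c) For large $N$, the joint minimum over $\rho\ge0$ and $f>0$ is attained. Every sequence of optimal ratios converges to $2-\sqrt3$, and the corresponding coherence is*

$$\Pi_g=\left(\Big(\frac{96\sqrt3}{625\pi}\Big)^{1/4}+o(1)\right)\sqrt r\,N^{1/4}.$$

### A. Transition from fourth-root to square-root scaling

We first prove (a). In this subsection, $\gtrsim$ hides absolute positive constants.

For the upper bound, take all forward gains equal to $f$. Equations (6) and (7) give $U_n\le f$ and $V_n\le N/f$. If $\ell\le N$, then (7) and (8) give $V_n\le(\ell+\sqrt{\ell N})/f$. In all cases $V_n\le2\sqrt{N\min\{N,\ell\}}/f$, and optimizing $f$ proves the bound.

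For the lower bound, we distinguish three ranges.

If $\rho\ge1$, then $L\succeq L^0$ by (6). Hence

$$J\ge\frac1{1+\rho}\sum_{j\ge2}\Big(\frac{N+1-j}{f_j}+r(1+\rho^2)f_j\Big)\ge\sqrt{2r}\sum_{j\ge2}\sqrt{N+1-j}\;\gtrsim\;\sqrt r\,N^{3/2}.$$

If $\rho<1$ and $\ell\ge N/8$, then $\rho^N\ge e^{-16}$. The first term of $V_n$ in (7), together with (10), gives

$$J\gtrsim\sum_j\Big(\frac{N+1-j}{f_j}+rf_j\Big)\gtrsim\sqrt r\,N^{3/2}.$$

If $\ell<N/8$, use the first $k=\lfloor N/(2m)\rfloor$ blocks of length $m=\lfloor\ell\rfloor$. For $n\ge N/2$, Lemma 2(b) and Jensen's inequality give

$$\Sigma\ge\theta_m(km)^3/G^2\gtrsim\ell^3N^3/G^2 .$$

Since $\nu\ge1/(2\ell)$, equations (7), (9), and (10) yield

$$J\gtrsim\ell^{1/2}N^{5/2}/G+rG\gtrsim\sqrt r\,\ell^{1/4}N^{5/4}.$$

### B. The limiting design problem

For a positive function $\phi$ on $[0,1]$, set

$$\mathcal J(\phi)=\int_0^1\left[A\Big(\int_0^\xi\phi^{-2}\Big)^{1/2}+rB\,\phi(\xi)\right]d\xi .$$

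From (11) we have $d\xi=12t(1-t)^2dt$, and therefore

$$z(\xi):=\Big(\int_0^\xi\psi^{-2}\Big)^{1/2}=\tfrac32\psi_0t,\qquad\int_\xi^1\frac1z=\psi(\xi)^3,\qquad\int_0^1\psi=\tfrac35\psi_0 .$$

By the Cauchy–Schwarz inequality, $(\int_0^\xi\phi^{-2})^{1/2}\ge z(\xi)^{-1}\int_0^\xi(\phi\psi)^{-1}$. Integrating and exchanging the order of integration gives

$$\mathcal J(\phi)\ge\int_0^1\Big(\frac{A\psi^2}\phi+rB\phi\Big)=2\sqrt r\,c(\rho)+rB\int_0^1\frac{(\phi-\lambda\psi)^2}{\phi}. \tag{13}$$

Equality holds for $\phi=\lambda\psi$.

### C. Optimal constant and gain profile

We next prove (b). The equality $\Pi_g=r\Pi_{\rm ctr}$ follows from (P1).

*Upper bound.* Fix $\varepsilon>0$. Let $\phi=\lambda\psi+\varepsilon$ and $f_n=N^{1/4}\phi(n/N)$. Since $\phi$ is continuous and positive, uniformly in $n$,

$$\sigma_n^2\le\theta\sqrt N\,\Big(\int_0^{n/N}\phi^{-2}+o(1)\Big).$$

The first term of $V_n$ in (7) is $O(N^{-1/4})$, and $\sum_nU_n\le(B+o(1))G$. By (8),

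$$\limsup_{N\to\infty}N^{-5/4}J_N(\rho_N)\le\mathcal J(\lambda\psi+\varepsilon)\le2\sqrt r\,c(\rho)+rB\varepsilon .$$

Now let $\varepsilon\to0$.

*Lower bound.* Let $f$ be a minimizer. The upper bound and (10) imply $G=O(N^{5/4})$. Set $m=\lceil N^{1/8}\rceil$ and $\varepsilon=N^{-1/8}$. Choose $n_0\in[m,2m)$ so that $m$ divides $N'=N-n_0$.

Divide the last $N'$ vehicles into blocks of length $m$, with mean gains $\bar f_l$. Let $\phi$ be the step function with value

$$\phi_l=(N')^{-1/4}\bar f_l+\varepsilon\quad\text{on}\quad\big((l-1)m/N',\;lm/N'\big].$$

By Lemma 2(b), we may use (9) with

$$\beta_l=\frac{m\theta_m}{\sqrt{N'}\,\phi_l^2},\qquad\beta=\frac{m\theta_m}{\sqrt{N'}\,\varepsilon^2}=O(N^{-1/8}).$$

For vehicle $n_0+j$, the complete blocks ending at or before it give $\Sigma\ge\theta_m\sqrt{N'}\int_0^{j/N'}\phi^{-2}-\beta$. Since $\theta_m(\rho_N)\to\theta(\rho)$, we obtain, uniformly in $j$,

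$$V_{n_0+j}\ge(A-o(1))\,(N')^{1/4}\Big(\int_0^{j/N'}\phi^{-2}\Big)^{1/2}-o(1). \tag{14}$$

For the control energy, use $U_n\ge f_n/2$ when $n<n_0$. When $n\ge n_0$, use (7) and $\Psi_n\le Gn^{-3/2}/2$. This gives

$$\sum_nU_n\ge\frac12\sum_{n\le n_0}f_n+(B-o(1))\sum_{n>n_0}f_n-O\big(G/\sqrt{n_0}\big). \tag{15}$$

Note that $\sum_{n>n_0}f_n=(N')^{5/4}\int_0^1(\phi-\varepsilon)$. Summing (14) over $j$ and adding $r$ times (15) yields

$$N^{-5/4}J\ge(1-o(1))\,\mathcal J(\phi)+\frac r2\,N^{-5/4}\sum_{n\le n_0}f_n-o(1).$$

By (13), this matches the upper bound and proves the formula for the cost.

The comparison also forces $N^{-5/4}\sum_{n\le n_0}f_n\to0$ and $\int(\phi-\lambda\psi)^2/\phi\to0$. Since $\int\phi$ is bounded, the Cauchy–Schwarz inequality gives $\phi\to\lambda\psi$ in $L^1$. The partial sums of the gains therefore converge as claimed at block ends. By monotonicity they converge at every $\xi$, which proves (b).

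### D. The best ratio

By (a), for large $N$ all ratios with $J_N(\rho)\le J_N(0)$ lie in a fixed compact subset of $[0,1)$. The joint minimum thus exists by (P2). Applying (b) along subsequences shows that every limit point of the optimal ratios minimizes $c$. In terms of $\nu\in(0,1]$,

$$c(\rho)^4=\frac{216}{625\pi}\,\frac{(1+\nu^2)^2}{4\nu}.$$

The unique minimizer is $\nu=1/\sqrt3$, that is, $\rho=2-\sqrt3$. The minimum value of $c^4$ is $96\sqrt3/(625\pi)$. This completes the proof of Theorem 3. ∎

*Remark 3.* By (P1), the smallest coherence in this family subject to $\Pi_{\rm ctr}\le1$ is asymptotic to $c(2-\sqrt3)^2\sqrt N\approx0.2910\sqrt N$.

*Remark 4.* If a fictitious follower is available, the formation can be split into two mirror-image halves. For $r=1$ this achieves $\Pi_g\sim2^{-1/4}c(2-\sqrt3)\,N^{1/4}\approx0.4536\,N^{1/4}$. The curve fitted in [1] to locally optimized bidirectional gains is $0.4459\,N^{1/4}-0.0866$. The leading coefficients differ by less than $2\%$, although a comparison with a finite-size fit is only indicative.

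## VI. Concluding remarks

For single-integrators with independent relative gains and diagonal weights, we have determined exactly when the structured $\mathcal H_2$ problem is convex in the gains. The look-ahead design for identical vehicles is one of these cases, so its only stationary point is the global minimizer. For constant asymmetry with $\rho<1$, we have proved a fourth-root law with an explicit constant and gain profile. The asymptotically best ratio, $2-\sqrt3$, lowers the cost of the optimal look-ahead design by about $6.3\%$.

We have not determined whether the constant-asymmetry problem is convex for $0<\rho<0.9$, and we have not treated double-integrators.

## Appendix

### A. Proof of Lemma 2

It suffices to take $s=\mathrm i\omega$ with $\omega>0$. The transfer functions satisfy

$$f_j(T_{j-1}-T_j)=sT_j+\rho f_{j+1}(T_j-T_{j+1}).$$

Substitution shows that these equations are solved by

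$$T_j=\frac{T_{j-1}}{1+x_jy_j},\qquad y_N=s,\qquad y_j=s+\frac{\rho\,y_{j+1}}{1+x_{j+1}y_{j+1}}. \tag{16}$$

For $x>0$, the map $y\mapsto y/(1+xy)$ preserves the closed first quadrant and does not increase the modulus there. Hence every $y_j$ lies in this quadrant, $|y_j|\le\ell\omega$, and $|T_j|\le|T_{j-1}|$.

*(a)* We have $\operatorname{Re}\frac y{1+xy}=\frac{\operatorname{Re}y+x|y|^2}{|1+xy|^2}\le\operatorname{Re}y+x|y|^2$. Backward induction gives $\operatorname{Re}y_j\le\ell^2\omega^2\sum_{i>j}\rho^{i-j}x_i$. The claim follows by summing $\log|1+x_jy_j|^2\le2x_j\operatorname{Re}y_j+x_j^2|y_j|^2$ over $j\le n$.

*(b)* Relabel the block as $1,\dots,m$, and the node ahead of it as $0$. Let $K_B$ be the gain matrix of the formation consisting of these $m$ vehicles alone. Put $\eta=y_m-s$, which lies in the closed first quadrant. With $e_j$ denoting the unit vectors,

$$(sI+K_B+\eta\,e_me_m^T)\,[T_1\ \cdots\ T_m]^T=f_1T_0\,e_1. \tag{17}$$

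Since $\det K_B=\prod_jf_j$, Cramer's rule gives

$$T_0/T_m=\det(I+sK_B^{-1})\,(1+\eta Z),\qquad Z=[(sI+K_B)^{-1}]_{mm}.$$

For $\rho>0$, equation (5) shows that $K_B$ is diagonally similar to a symmetric positive definite matrix. Thus its eigenvalues $\lambda_l$ are positive, and $Z$ is a convex combination of the numbers $1/(s+\lambda_l)$. It follows that $Z$ lies in the fourth quadrant and $\operatorname{Re}(\eta Z)\ge0$. For $\rho=0$, we have $\eta=0$ and $\lambda_l=f_l$. In both cases,

$$|T_0/T_m|^2\ge\prod_l(1+\omega^2/\lambda_l^2)\ge1+\omega^2\operatorname{tr}K_B^{-2}.$$

The $m\times m$ matrix $H=(I-\rho S)^{-1}C^{-1}$ has entries $H_{ij}=\sum_{l=\max\{i,j\}}^m\rho^{l-i}$. Therefore

$$\operatorname{tr}K_B^{-2}=\sum_{i,j}\frac{\gamma_{ij}}{f_if_j},\qquad
\gamma_{ij}=H_{ij}H_{ji}=\rho^{|i-j|}\big(1+\rho+\dots+\rho^{m-\max\{i,j\}}\big)^2 .$$

Let $\gamma_i=\sum_j\gamma_{ij}$, $\Gamma=\sum_i\gamma_i$, and $\bar\gamma=\max_i\gamma_i$. Jensen's inequality for the convex function $(f,f')\mapsto1/(ff')$ gives

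$$\operatorname{tr}K_B^{-2}\ge\frac{\Gamma^3}{(\sum_i\gamma_if_i)^2}\ge\frac{m\theta_m}{\bar f^{\,2}},\qquad\theta_m:=\frac{(\Gamma/m)^3}{\bar\gamma^2}.$$

Clearly $\theta_1=1$. Since $\gamma_{ij}\le\ell^2\rho^{|i-j|}$, we have $\Gamma/m\le\bar\gamma\le\theta$, and thus $\theta_m\le\theta$. As $\min\{i,m-i\}\to\infty$, the row sum $\gamma_i$ tends to $\theta$, uniformly for $\rho$ in compact subsets of $[0,1)$. Hence $\theta_m\to\theta$ with the same uniformity.

Finally, if $m\le\ell$, then $\rho^{m-1}\ge e^{-1}$, so $\gamma_{ij}\ge e^{-3}(m+1-\max\{i,j\})^2$. Thus $\Gamma$ is at least an absolute constant times $m^4$, while $\bar\gamma\le m^3$. This gives $\theta_m\ge c_0m^3$. ∎

### B. Proof of Proposition 2

Suppose that $J$ is convex for infinitely many $N=n+13$. By (P1) and (7), $\sum_j\Psi_j$ is then concave. Fix the first $n$ gains at $\sqrt{\theta n}$, and regard the last $13$ as variables.

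We first let $n\to\infty$. The two parts of Lemma 2 give $|T_n|^2\to e^{-\omega^2}$. Blocks of length one give the integrable bound $|T_n|\le(1+\omega^2/(2\theta))^{-1}$ for $n\ge2$.

Let $T_j^\circ$ be the transfer functions of the first $n$ vehicles with the others removed. Applying (17) to these $n$ vehicles gives

$$T_j-T_j^\circ=-\eta\,T_n\,[(sI+K_B)^{-1}]_{jn},\qquad|\eta|\le f_{n+1}.$$

Since $e^{-K_Bt}$ is entrywise nonnegative, the resolvent entry is bounded in modulus by $[K_B^{-1}]_{jn}\le\ell\rho^{n-j}/\sqrt{\theta n}$. Thus $\sum_{j\le n}\Psi_j$ differs by $O(n^{-1/2})$ from a quantity that does not depend on the variables.

By (16), the ratios $\tilde T_j=T_{n+j}/T_n$ depend only on the variables. Pointwise limits preserve concavity, so

$$\mathcal I=\int_{\mathbb R}e^{-\omega^2}\sum_{j=1}^{13}|\tilde T_j|^2\,d\omega$$

is concave in them.

Let the last $11$ gains tend to infinity, and put $\kappa=\rho+\dots+\rho^{12}$. Write the remaining two gains as $\alpha/\varepsilon$ and $\varepsilon\zeta\kappa/\rho$, which is a linear change of variables to $\alpha,\zeta>0$. Equation (16) gives

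$$\tilde T_1=\frac1{1+\varepsilon y/\alpha},\qquad y=s+\frac{\kappa\,\varepsilon\zeta\,s}{s+\varepsilon\zeta},\qquad\tilde T_j=\frac{\varepsilon\zeta}{s+\varepsilon\zeta}\,\tilde T_1\quad(j\ge2).$$

As $\varepsilon\to0$, the quotient $(1-|\tilde T_1|^2)/\varepsilon^2$ is $O(1+\omega^2)$, and it converges to $\omega^2/\alpha^2+2\kappa\zeta/\alpha$ for $\omega\ne0$. Moreover,

$$\int_{\mathbb R}\frac{\delta^2e^{-\omega^2}}{\omega^2+\delta^2}\,d\omega=\pi\delta-2\sqrt\pi\,\delta^2+o(\delta^2)\qquad(\delta\downarrow0).$$

Consequently,

$$\mathcal I=\sqrt\pi+12\pi\varepsilon\zeta-\sqrt\pi\,\varepsilon^2\Big(\frac1{2\alpha^2}+\frac{2\kappa\zeta}\alpha+24\zeta^2\Big)+o(\varepsilon^2).$$

The first two terms are affine, so the expression in parentheses must be convex in $(\alpha,\zeta)$. At $\alpha=1$, its Hessian determinant tends to $144-4\kappa^2$ as $\zeta\to0$. For $\rho\ge0.9$ we have $\kappa\ge9(1-0.9^{12})>6$, so this limit is negative, a contradiction. ∎

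## References

[1] F. Lin, M. Fardad, and M. R. Jovanović, "Optimal control of vehicular formations with nearest neighbor interactions," *IEEE Trans. Automat. Control*, vol. 57, 2012; arXiv:1112.4113.

[2] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Automat. Control*, vol. 57, 2012.

[3] P. Barooah, P. G. Mehta, and J. P. Hespanha, "Mistuning-based control design to improve closed-loop stability of vehicular platoons," arXiv:0812.1030.

[4] H. Hao and P. Barooah, "On achieving size-independent stability margin of vehicular lattice formations with distributed control," arXiv:1108.1844.

[5] L. Xiao, S. Boyd, and S.-J. Kim, "Distributed average consensus with least-mean-square deviation," *J. Parallel Distrib. Comput.*, vol. 67, 2007.

[6] N. K. Dhingra, M. Colombino, and M. R. Jovanović, "Structured decentralized control of positive systems with applications to combination drug therapy and leader selection in directed networks," arXiv:1712.10128.

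[7] M. Rotkowitz and S. Lall, "A characterization of convex problems in decentralized control," *IEEE Trans. Automat. Control*, vol. 51, 2006.

[8] F. Lin, M. Fardad, and M. R. Jovanović, "Performance of leader-follower networks in directed trees and lattices," in *Proc. IEEE Conf. Decision and Control*, 2012.

[9] G. F. Young, L. Scardovi, and N. E. Leonard, "Rearranging trees for robust consensus," arXiv:1105.2541.

[10] F. Lin, "Performance of leader-follower multi-agent systems in directed networks," arXiv:1606.02269.

[11] H. G. Oral, E. Mallada, and D. F. Gayme, "Performance of single and double-integrator networks over directed graphs," arXiv:1911.00791.

[12] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.

[13] K. Ball, "Logarithmically concave functions and sections of convex sets in $\mathbb R^n$," *Studia Math.*, vol. 88, 1988.

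[14] H. Feng and J. Lavaei, "On the exponential number of connected components for the feasible set of optimal decentralized control problems," in *Proc. American Control Conf.*, 2019.

[15] J. Bu, A. Mesbahi, and M. Mesbahi, "On topological and metrical properties of stabilizing feedback gains: The MIMO case," arXiv:1904.02737.

[16] J. M. Harrison and R. J. Williams, "Multidimensional reflected Brownian motions having exponential stationary distributions," *Ann. Probab.*, vol. 15, 1987.

[17] N. O'Connell and J. Ortmann, "Product-form invariant measures for Brownian motion with drift satisfying a skew-symmetry type condition," *ALEA Lat. Am. J. Probab. Math. Stat.*, vol. 11, 2014.
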